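\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[equation]{Assumptions}
\theoremstyle{remark}
\newtheorem{examples}[equation]{Examples}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\PQ}{\mathcal{P}_Q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{\mathsf{d}_g}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Moment approximation from a low-dimensional measure]
{Moment approximation of optimal transport from a low-dimensional measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

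\begin{abstract}
The quadratic transport cost from a fixed measure $\mu$ to an arbitrary
probability measure $\nu$ on a cube of $\mathbb{R}^d$ is to be recovered from
the integrals of $N$ test functions against $\nu$. The test functions may
depend on $\mu$. Let $s\ge1$, $d\ge 2s+1$ and
$\kappa=\lfloor s(d+1)/(s+1)\rfloor$. If $\mu$ contains enough smooth
$s$-dimensional pieces in general position, every choice of test functions
leaves a worst-case error of at least $cN^{-1/\kappa}$. If $\mu$ is carried by
an $s$-dimensional semialgebraic set and $s+1$ does not divide $d$, the error
can be brought down to $N^{-1/\kappa+o(1)}$. For the moment curve in odd
dimension $d\ge3$, the optimal error is thus $N^{-2/(d+1)+o(1)}$, whereas $N$
random samples give $O(N^{-1/2})$. Under both sets of assumptions, the best
uniform speed of L\'eonard's penalization by test functions is
$(\log\alpha)^{-1/\kappa+o(1)}$.
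\end{abstract}

\maketitle

\section{Introduction}

This paper asks how fast the approximation procedure of L\'eonard \cite{Leo07}
can be made to converge when the initial measure is singular.

\subsection{The penalized problems}
Fix a probability measure $\mu$ on $Q=[-1,1]^d$ and put
\[
T(\nu)=\inf_{\rho\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,\rho(dxdy),
\]
where $\Pi(\mu,\nu)$ is the set of probability measures $\rho$ with marginals
$\rho_0=\mu$ and $\rho_1=\nu$. In \cite{Leo07}, $T$ arises as the rate function
of a system of particles which start from $\mu$ and receive a small noise. Let
$\pi^k$ be the joint law of the initial and final positions of a particle, the
noise vanishing as $k\to\infty$. For a singular $\mu$, the relative entropy
$H(\cdot|\pi^k)$ may be infinite on all of $\Pi(\mu,\nu)$. The final constraint
is therefore replaced by a penalty, which in \cite[Section 6]{Leo07} is built
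on the metric
\begin{equation}\label{eq-metric}
\dg(\nu',\nu)=\sum_{i\ge1}2^{-i}\Big(\Big|\int g_i\,d(\nu'-\nu)\Big|\wedge1\Big).
\end{equation}
Here $g=(g_i)$ is any sequence of bounded continuous functions on $\Rd$ for
which $\dg$ metrizes narrow convergence. We call such a sequence
\emph{admissible}. The values of the penalized problems are
\begin{align*}
T^\alpha_k(\nu)&=\inf_{\rho_0=\mu}\Big\{\tfrac1kH(\rho|\pi^k)+\alpha\,\dg(\rho_1,\nu)\Big\},\\
T^\alpha(\nu)&=\inf_{\nu'}\big\{T(\nu')+\alpha\,\dg(\nu',\nu)\big\},
\end{align*}
where $\nu'$ runs over the probability measures on $\Rd$. For Gaussian noise of
variance $1/k$, it is proved in \cite{Leo07} that $T^\alpha_k\to T^\alpha$ as
$k\to\infty$, and that $T^\alpha\to T$ as $\alpha\to\infty$. No speed is given.

\subsection{Which speed?}
Only the first $O(\log\alpha)$ terms of \eqref{eq-metric} have an appreciable
effect. So one has to know how well $N$ moments of $\nu$ can determine
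$T(\nu)$. Write $\PQ$ for the set of probability measures on $Q$ and define
\begin{equation}\label{eq-EN}
E_N(\mu)=\inf_{V}\ \sup\Big\{T(\nu')-T(\nu);\ \nu,\nu'\in\PQ,\
\int f\,d\nu=\int f\,d\nu'\ \ \forall f\in V\Big\}.
\end{equation}
The infimum is over all spaces $V$ of continuous functions on $Q$ with
$\dim V\le N$. Thus $E_N(\mu)/2$ is the least worst-case error of any method,
linear or not, which knows $\mu$ and sees $\nu$ through $N$ test functions
chosen in advance.

A regular grid gives $E_N(\mu)=O(N^{-1/d})$. If $\mu$ has a small dimension
$s$, one may expect an exponent which depends on $s$ alone. This is what
happens when $\nu$ is seen through $N$ independent samples. Hundrieser, Staudt
and Munk \cite{HSM24} showed that the empirical transport cost adapts to the
simpler of the two measures. In particular its mean error is $O(N^{-1/2})$, for
every $d$, when $\mu$ lives on a smooth curve.

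We prove that moments do not behave in this way. For measures in general
position on $s$-dimensional semialgebraic sets, with $d\ge2s+1$ not a multiple
of $s+1$,
\[
E_N(\mu)=N^{-1/\kappa+o(1)},\qquad
\kappa=\Big\lfloor\frac{s(d+1)}{s+1}\Big\rfloor .
\]
The lower bound holds for all $d\ge 2s+1$ and needs no algebraic structure. A
single nondegenerate curve already requires $c\,\eps^{-\lceil d/2\rceil}$ test
functions for accuracy $\eps$.

\subsection{Comments on the results}
The exponent has a geometric meaning. By a dimension count,
$j=\lceil(d+1)/(s+1)\rceil$ points of an $s$-dimensional set are needed before
the simplices that they span can fill an open subset of $\Rd$. The final
positions which receive mass from $j$ initial positions typically form a
manifold of dimension $d+1-j=\kappa$. We make this manifold curved, so that its
translates cannot all be detected by few test functions. We also put mass on
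it, which prevents it from moving when $\nu$ is perturbed. The upper bound says
that no other singularity of a potential is more costly.

Three limitations should be kept in mind.
\begin{itemize}
\item Only the quadratic cost is treated.
\item The lower bounds are worst-case: the bad measure $\nu$ depends on the
test functions and on $N$ or $\alpha$.
\item When $s+1$ divides $d$, our upper bound has $\kappa+\frac12$ in place of
$\kappa$, and we do not determine the exact exponent.
\end{itemize}
The logarithmic dependence on $\alpha$ comes from the weights $2^{-i}$ in
\eqref{eq-metric}. The estimates of $E_N$ do not involve these weights.

\subsection{Literature}
The convergence results of \cite{Leo07} were developed further in
\cite{Leo12}. Transport with finitely many moment constraints was studied by
Alfonsi, Coyaud, Ehrlacher and Lombardi \cite{ACEL21}. On an interval they
obtain the rate $N^{-1}$ with piecewise constant test functions, and $N^{-2}$
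with piecewise affine ones when the marginals are regular. They leave the rates
for other test functions and other transport problems as a question. Further
finite moment approximations appear in \cite{DNP26}, and penalized moment
constraints in weak transport in \cite{CMS25}. Widths of related classes have
been computed in integral norms, for convex functions in \cite{KM10} and for
ridge functions in \cite{SX21}. We are not aware of an earlier result on the
dependence of \eqref{eq-EN} on the dimension of $\mu$.

Several ingredients of the proofs are borrowed. Averaging a projection over a
family of translates is a classical way to bound widths from below
\cite{Ism68}, and Forster's rank bound \cite{For02} is close to our use of it.
The passage from Hilbertian estimates to uniform approximation goes back to
Kashin \cite{Kas77}; we use the version of Carl and Pajor \cite{CP88}. The
cells of Section \ref{sec-prelim} are analogues of Macbeath regions
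\cite{BL88}, and Lemma \ref{lem-volume} plays the role of the count of these
regions by volume in \cite{AAFM22}. Its proof uses the logarithmic Laplace
transform in the manner of Klartag \cite{Kla06}.

\subsection{Notation and conventions}
The Lebesgue measure of a set $A$ is $|A|$, and
$\widehat f(\xi)=\int e^{-i\la\xi,y\ra}f(y)\,dy$. We write $a\lesssim b$ for
$a\le Cb$. The constants $c,C>0$ may depend on $d$, on the data in the
assumptions and on an order of differentiation. They never depend on $N$, on
the scales $h$ and $\eps$, on the test functions or on $\nu$.

Let $\nu$ be a probability measure with compact support. A \emph{potential} of
$\nu$ is a function
\begin{equation}\label{eq-pot}
u(y)=\max_{x\in\supp\mu}\{\la x,y\ra-\varphi(x)\},\quad y\in\Rd,
\end{equation}
with $\varphi$ continuous, such that $\varphi(x)+u(y)=\la x,y\ra$ holds
$\rho$-a.e.\ for some $\rho\in\Pi(\mu,\nu)$. Potentials exist by Kantorovich
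duality \cite{Vil03}, and they are $\sqrt d$-Lipschitz. Expanding the square in
the cost gives
\begin{equation}\label{eq-dual}
T(\nu')-T(\nu)\ge\int u\,d(\nu-\nu')
\quad\text{whenever}\quad\int|y|^2\,d\nu=\int|y|^2\,d\nu'.
\end{equation}
Translating $\nu$ translates its potentials.

\subsection{Organization of the paper}
Section \ref{sec-results} contains the statements. The lower bound is proved in
Section \ref{sec-lower}. Section \ref{sec-prelim} cuts a potential into pieces
with small spectra, and Section \ref{sec-upper} deduces the upper bound.
Section \ref{sec-appl} returns to the penalized problems.

\section{Statement of the results}\label{sec-results}

Throughout, $s\ge1$ and $d\ge2s+1$ are integers, $\mu\in\PQ$, and
\[
j=\Big\lceil\frac{d+1}{s+1}\Big\rceil,\qquad \kappa=d+1-j,\qquad
\kappa^+=\begin{cases}\kappa+\frac12&\text{if $s+1$ divides $d$,}\\
\kappa&\text{otherwise.}\end{cases}
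\]
Note that $j\ge2$ and $\kappa=\lfloor s(d+1)/(s+1)\rfloor\ge2s$.

\subsection{The optimal error with $N$ test functions}

\begin{assumptions}[General position]\label{ass}
There are $C^\infty$ immersions $\gamma_1,\dots,\gamma_j$ of a ball centred at
$0\in\R^s$ into $\Rd$ with the following properties. Put $x_i=\gamma_i(0)$, let
$L_i$ be the range of $\gamma_i'(0)$, and let $L_0$ be the span of the vectors
$x_i-x_1$.
\begin{itemize}
\item[(i)] For each $i$, $\mu$ dominates a positive multiple of the image of
Lebesgue measure by $\gamma_i$.
\item[(ii)] $\dim L_0=j-1$ and $L_0+L_1+\dots+L_j=\Rd$.
\item[(iii)] The sum $L_0+L_1+L_i$ is direct for $2\le i\le j$.
\end{itemize}
\end{assumptions}

The $\gamma_i$ may parametrize different parts of one manifold. Nothing is
asked of the rest of $\mu$.

\begin{thm}\label{thm-lower}
Under Assumptions \ref{ass}, there is $c>0$ such that
$E_N(\mu)\ge c\,N^{-1/\kappa}$ for all $N\ge1$.
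\end{thm}

\begin{thm}\label{thm-upper}
Suppose that $\mu$ is carried by a compact semialgebraic set $X\subset Q$ of
dimension at most $s$. For each $\theta<1/\kappa^+$ there is $C$ such that
$E_N(\mu)\le C\,N^{-\theta}$ for all $N\ge1$. The constant and the test
functions depend on $\mu$ only through $X$.
\end{thm}

\begin{examples}\label{ex}
\begin{enumerate}
\item Let $s=1$, and let $\mu$ be the image of the uniform law on $[0,1]$ by a
smooth curve $\gamma$ in $Q$ such that $\gamma',\dots,\gamma^{(d)}$ are
independent at some point. By Rolle's theorem and compactness, on a short
interval near this point every nonzero affine function of $\gamma$ has at most
$d$ zeros, counted with multiplicity. Take distinct $t_1,\dots,t_j$ inside this
interval. The $j$ vectors $(1,\gamma(t_i))$, together with any $d+1-j$ of the
vectors $(0,\gamma'(t_i))$, then form a basis of $\R^{d+1}$. As
$2\le d+1-j\le j$, Assumptions \ref{ass} hold.
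\item For any $s$, both theorems apply to the uniform measure on a generic
union of $j$ flat $s$-dimensional cubes. Indeed (ii) and (iii) hold
generically, because $j-1+2s\le d\le j-1+js$.
\item Some nondegeneracy is needed in Theorem \ref{thm-lower}. If $\mu$ lives
on a line through the origin, its potentials are Lipschitz functions of one
variable, and $E_N(\mu)=O(1/N)$ in every dimension.
\end{enumerate}
\end{examples}

A polynomial curve which lies in no affine hyperplane satisfies the condition
of Example (1). Hence we obtain the following.

\begin{cor}
Let $d\ge3$ be odd. Let $\mu$ be the image of the uniform law on $[0,1]$ by a
polynomial curve in $Q$ which lies in no affine hyperplane, such as
$(t,t^2,\dots,t^d)$. Then $E_N(\mu)=N^{-2/(d+1)+o(1)}$.
\end{cor}

\subsection{Speed of convergence of the penalized problems}

\begin{thm}\label{thm-pen}
\begin{itemize}
\item[(a)] Under Assumptions \ref{ass}, there are $c>0$ and $\alpha_0>1$ such
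that, for every admissible $g$ and all $\alpha\ge\alpha_0$,
\[
\sup_{\nu\in\PQ}|T^\alpha(\nu)-T(\nu)|\ge c\,(\log\alpha)^{-1/\kappa}.
\]
The same inequality holds with $T^\alpha_k$ in place of $T^\alpha$, for every
$k$ and every probability measure $\pi^k$ with first marginal $\mu$.
\item[(b)] Under the assumption of Theorem \ref{thm-upper}, there is an
admissible $g$ such that, as $\alpha\to\infty$,
\[
\sup_{\nu\in\PQ}|T^\alpha(\nu)-T(\nu)|\le(\log\alpha)^{-1/\kappa^++o(1)}.
\]
\end{itemize}
\end{thm}

So the lower bound cannot be avoided by changing the noise or by tuning $k$ as
a function of $\alpha$.

\section{The lower bound}\label{sec-lower}

Assumptions \ref{ass} are in force in this section.

\subsection{Proof of Theorem \ref{thm-lower}}
The proof rests on the next proposition, which is established in the following
subsections. For a vector $b\in\Rd$, write
\[
D_hf(y)=\frac{f(y+hb)-f(y)}{h}.
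\]

\begin{prop}\label{prop-key}
There are $b\in\Rd$, $\eta\in(0,1)$ and $c_0>0$ such that, for all small $h>0$,
one can find a probability measure $\nu_h$ and a smooth real function $\tau_h$,
both supported in $\{|y|\le1/4\}$, with the following properties.
\begin{itemize}
\item[(a)] $\|\tau_h\|_{L^1}\lesssim1$ and
$\|\widehat\tau_h\|_\infty\lesssim h^{\kappa/2}$.
\item[(b)] If $\nu\ge(1-\eta)\nu_h$ is a probability measure with compact
support and $\tilde u$ is a potential of $\nu$, then
$\int\tau_h\,D_h\tilde u\,dy\ge c_0$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Let $\dim V\le N$, and add the function $|y|^2$ to $V$. Put
$h=c_1N^{-1/\kappa}$, where $c_1$ is a small constant. Let
$B'=\{|y|\le1/2\}$, so that $B'+hb\subset Q$.

Take an orthonormal basis $(w_l)$ of the subspace $W=\{D_hf;\ f\in V\}$ of
$L^2(B')$, and extend its elements by zero. Denote by $\tau^z_h$ and $\nu^z_h$
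the translates of $\tau_h$ and $\nu_h$ by $z$. By Plancherel's theorem and (a),
\[
\int_{\Rd}\sum_l\Big(\int\tau^z_h\,w_l\,dy\Big)^2dz
\le(N+1)\|\widehat\tau_h\|_\infty^2\lesssim c_1^\kappa .
\]
Hence there is $z$ with $|z|\le1/4$ such that the orthogonal projection $w$ of
$\tau_h^z$ onto $W$ satisfies $\|w\|_{L^2}\lesssim c_1^{\kappa/2}$. Define a
signed measure $\sigma$ on $Q$ by
\[
\int f\,d\sigma=h\int_{B'}(\tau^z_h-w)\,D_hf\,dy .
\]
It annihilates $V$ and the constants. Its positive and negative parts
$\sigma^\pm$ have a common mass $a\lesssim1$.

Let $\tilde u$ be a potential of some $\nu\in\PQ$ with $\nu\ge(1-\eta)\nu^z_h$.
Since $|D_h\tilde u|\le\sqrt d\,|b|$, the translated form of (b) gives
\begin{equation}\label{eq-gain}
\int\tilde u\,d\sigma\ge h\,(c_0-Cc_1^{\kappa/2})\ge c_0h/2
\end{equation}
once $c_1$ is small. In particular $a>0$. Now take
\[
\nu=(1-\eta)\nu^z_h+\frac\eta a\,\sigma^+,\qquad
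\nu'=(1-\eta)\nu^z_h+\frac\eta a\,\sigma^- .
\]
These elements of $\PQ$ agree on $V$. By \eqref{eq-dual} and \eqref{eq-gain},
$T(\nu')-T(\nu)\ge\eta c_0h/(2a)\ge cN^{-1/\kappa}$.
\end{proof}

\subsection{A convex function with a curved set of ties}
We first adjust the parametrizations. Put $a_1=1-j$ and $a_2=\dots=a_j=1$.
Choose a basis $(e_{i,l})_{l\le s}$ of each $L_i$, $1\le i\le j$, and consider
on $L_0^\perp$ the quadratic form
\begin{equation}\label{eq-form}
y\mapsto\sum_{i,l}a_i\,\theta_{i,l}\,\la e_{i,l},y\ra^2 .
\end{equation}
By (ii), some subfamily of the linear forms $\la e_{i,l},\cdot\ra$ is a basis
of the dual of $L_0^\perp$. If $\theta$ is the indicator of this subfamily,
\eqref{eq-form} is nondegenerate. Its determinant is therefore a nonzero
polynomial in $\theta$, and we fix $\theta$ with positive entries where this
polynomial does not vanish. After a linear change of parameter, the columns of
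$J_i=\gamma_i'(0)$ are $\theta_{i,l}^{1/2}e_{i,l}$.

For a small fixed $t_0>0$, define the convex functions
\[
u_i(y)=\max_{|t|\le t_0}\{\la\gamma_i(t),y\ra-|t|^2/2\},\qquad
u=\max_{1\le i\le j}u_i .
\]
For $y$ near $0$, the function being maximized is strictly concave in $t$. By
the implicit function theorem its maximizer $t_i(y)$ is smooth, with
$t_i(0)=0$ and $t_i'(0)=J_i^{\mathsf T}$. So $u_i$ is smooth near $0$ and
\[
u_i(0)=0,\qquad\nabla u_i(y)=\gamma_i(t_i(y)),\qquad
\nabla^2u_i(0)=J_iJ_i^{\mathsf T}.
\]
Set
\[
v=(u_2-u_1,\dots,u_j-u_1),\qquad S=\{v=0\},\qquad\one=(1,\dots,1)\in\R^{j-1}.
\]
The following three properties hold on a small closed ball
$B\subset\{|y|\le1/4\}$ centred at $0$.
\begin{itemize}
\item[(P1)] Each map $(v,t_i)$ is a submersion. In particular $S$ is a
manifold, tangent to $L_0^\perp$ at $0$, and $t_i$ is a submersion on $S$.
\item[(P2)] The map $(t_1,t_2)$ is a submersion on $S$.
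\item[(P3)] The function $\Phi(y,a)=\la a,v(y)\ra$ has an invertible Hessian on
$B\times A$, for some neighbourhood $A$ of $\one$.
\end{itemize}
It suffices to check them at the origin. There, (P1) and (P2) follow from (iii)
and $\dim L_0=j-1$. The Hessian of $\Phi$ at $(0,\one)$ is the matrix
$\sum_{i=1}^ja_iJ_iJ_i^{\mathsf T}$ bordered by the independent vectors
$x_i-x_1$. It is invertible because \eqref{eq-form} is nondegenerate on
$L_0^\perp$.

By (P2), $S$ has a chart at $0$ whose first $2s$ coordinates are $(t_1,t_2)$.
Let $\lambda$ be the uniform probability measure on a small centred cube of
this chart, contained in $B$. Together with (P1), this gives the following.
\begin{itemize}
\item[(P4)] Under $\lambda$, the variables $t_1$ and $t_2$ are independent.
Each $t_i$ has a bounded density, which is bounded away from zero near $0$.
\end{itemize}

\subsection{The function $\tau_h$}
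Take a nonzero $\psi\ge0$ in $C_c^\infty(A)$, and define Schwartz functions of
$w=(w_2,\dots,w_j)$ by
\[
\beta_0(w)=\int\cos\la a,w\ra\,\psi(a)\,da,\qquad
\beta=-\partial_2\cdots\partial_j\beta_0 .
\]
Let $\mathfrak m(w)=\max(0,w_2,\dots,w_j)$, so that $u=u_1+\mathfrak m\circ v$.
The derivative of $r\mapsto\mathfrak m(w+r\one)$ is $0$ if all $w_i<-r$, and
$1$ if some $w_i>-r$. Since $\int\beta=0$, it follows that
\begin{equation}\label{eq-profile}
\int\beta(w)\,\{\mathfrak m(w+r_0\one)-\mathfrak m(w)\}\,dw
=\int_0^{r_0}\beta_0(-r\one)\,dr .
\end{equation}
As $\beta_0(0)>0$, we can fix $r_0>0$ for which this is positive. Then we fix
$b$ with $v'(0)b=r_0\one$. Finally, put
\[
\tau_h(y)=h^{1-j}\,\chi(y)\,\beta(v(y)/h).
\]
Here $\chi\ge0$ is smooth, $\chi(0)=1$, and $\chi$ is supported in a
neighbourhood of $0$ which is small but independent of $h$.

\begin{proof}[Proof of Proposition \ref{prop-key}-(a)]
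The $L^1$ bound holds because $v$ is a submersion. For the other one, recall
the decay of the Fourier transform of a smooth compactly supported density on a
hypersurface with nonvanishing Gaussian curvature
\cite[Chapter VIII, Theorem 1]{Ste93}. For a graph, it implies the following.
If $\Phi$ is smooth and has an invertible Hessian on the support of
$\zeta\in C^\infty_c(\R^n)$, then
\[
\sup_{\xi}\Big|\int e^{i\Phi(z)/h-i\la\xi,z\ra}\zeta(z)\,dz\Big|=O(h^{n/2}).
\]
We insert the integral which defines $\beta$ and use (P3), with $z=(y,a)$ and
$n=d+j-1$. This gives
$|\widehat\tau_h|\lesssim h^{1-j}h^{(d+j-1)/2}=h^{\kappa/2}$.
\end{proof}

\begin{lemma}\label{lem-signal}
As $h\to0$, $\int\tau_hD_hu\,dy$ converges to a positive number.
\end{lemma}

\begin{proof}
The function $\mathfrak m$ is Lipschitz and positively homogeneous. So,
uniformly on $\supp\chi$,
\[
D_hu(y)=\la\nabla u_1(y),b\ra+\mathfrak m\big(v(y)/h+v'(y)b\big)
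-\mathfrak m\big(v(y)/h\big)+O(h).
\]
Use $v$ as part of a coordinate system and substitute $v=hw$. By dominated
convergence and $\int\beta=0$, the limit is the integral over $y\in S$, against
a smooth positive density, of
\[
\chi(y)\int\beta(w)\,\{\mathfrak m(w+v'(y)b)-\mathfrak m(w)\}\,dw .
\]
The inner integral is continuous in $y$ and equals \eqref{eq-profile} at $y=0$.
So it is positive on the small set $\supp\chi$.
\end{proof}

\subsection{A final measure whose potential is rigid}
Let $\omega_h$ be the sum of the measure $|\tau_h|\,dy$ and of its translate by
$hb$.

\begin{lemma}\label{lem-rigid}
For small $h$ there is a probability measure $\nu_h$ on $B$ with the following
property. If $0<\eta<1$, and $\tilde u$ is a potential of a compactly supported
probability measure $\nu\ge(1-\eta)\nu_h$, then for some real $\ell$,
\[
\omega_h(u-\tilde u\ne\ell)\le C\eta .
\]
The constant $C$ does not depend on $h$, $\eta$, $\nu$ or $\tilde u$.
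\end{lemma}

\begin{proof}
$\bullet$ \emph{Construction of $\nu_h$.} Put
$\varphi(x)=\max_{y\in B}\{\la x,y\ra-u(y)\}$ and
\[
\Gamma=\{(x,y)\in\Rd\times B;\ \varphi(x)+u(y)=\la x,y\ra\}.
\]
If $y\in B$ and $u_i(y)=u(y)$, then $(\nabla u_i(y),y)\in\Gamma$, because $u_i$
is convex and $u\ge u_i$.

For $1\le i\le j$, let $\rho^i$ be the image of $\lambda$ by
$y\mapsto(\nabla u_i(y),y)$. Let $\rho^0$ be the image of $\omega_h$ by
$y\mapsto(\nabla u_{i(y)}(y),y)$, where $i(y)$ is the least index with
$u_i(y)=u(y)$. All these measures live on $\Gamma$.

The density of $\omega_h$ is at most $Ch^{1-j}(1+|v|/h)^{-j}$, whose integral
over $v\in\R^{j-1}$ does not depend on $h$. By (P1), the image of $\omega_h$ by
$t_i$ has a density which is bounded uniformly in $h$. If $\supp\chi$ and $h$
are small, this image is supported where the density in (P4) is bounded away
from zero. With assumption (i), we obtain for the first marginals
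\begin{equation}\label{eq-marg}
\rho^0_0\le C\sum_{i=1}^j\rho^i_0\le C'\mu .
\end{equation}
So there is $c_2>0$, independent of $h$, such that the first marginal of
$c_2\sum_{i=0}^j\rho^i$ is at most $\mu$. Transport the rest of $\mu$ by a
measurable selection of $\Gamma$. The result is a probability measure $\rho$ on
$\Gamma$ with $\rho_0=\mu$ and $\rho\ge c_2\rho^i$ for $0\le i\le j$. We put
$\nu_h=\rho_1$.

\smallskip\noindent
$\bullet$ \emph{Comparison of level sets.} Let $\tilde\varphi$ and
$\tilde\rho\in\Pi(\mu,\nu)$ be associated with $\tilde u$ as in \eqref{eq-pot}.
Define $F=\tilde\varphi-\varphi$ on $\supp\mu$. Define $G=u-\tilde u$ on $B$
and $G=+\infty$ outside $B$. Each pair of dual functions satisfies its
inequality on $\supp\mu\times B$, with equality a.e.\ for its own plan. Hence
\[
G(y)\le F(x)\quad\rho\text{-a.e.},\qquad\qquad
F(x)\le G(y)\quad\tilde\rho\text{-a.e.}
\]
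Let $I$ be a half-line $(-\infty,\ell)$ or $(-\infty,\ell]$. The second
inequality yields
\[
\mu(F\in I)\ge\nu(G\in I)\ge\nu_h(G\in I)-\eta .
\]
The first one says that $\{F(x)\in I\}\subset\{G(y)\in I\}$ up to a $\rho$-null
set. So these two events differ by a set of $\rho$-measure at most $\eta$. With
$\eta'=\eta/c_2$, we get
\begin{equation}\label{eq-level}
\rho^i\big(\{F(x)\in I\}\,\triangle\,\{G(y)\in I\}\big)\le\eta',
\qquad 0\le i\le j .
\end{equation}

\smallskip\noindent
$\bullet$ \emph{$G$ has a large atom.} Put $p=\lambda(G\in I)$. By (P4), the
events $\{F\circ\nabla u_1\in I\}$ and $\{F\circ\nabla u_2\in I\}$ are
independent under $\lambda$. Each has probability at most $p$. So
\eqref{eq-level} gives $p\le p^2+2\eta'$, and therefore
$\min(p,1-p)\le4\eta'$.

Take for $\ell$ a median of $G$ under $\lambda$, and use both half-lines. Then
$\lambda(G\ne\ell)\le8\eta'$. By \eqref{eq-level},
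$\rho^i_0(F\ne\ell)\le10\eta'$ for $1\le i\le j$. By \eqref{eq-marg},
$\rho^0_0(F\ne\ell)\lesssim\eta'$. A last use of \eqref{eq-level}, with $i=0$,
gives $\omega_h(G\ne\ell)\lesssim\eta'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-key}-(b)]
By Lemma \ref{lem-rigid}, $D_h\tilde u=D_hu$ outside a set of
$|\tau_h|\,dy$-measure at most $C\eta$. Both functions are uniformly bounded,
so
\[
\int\tau_hD_h\tilde u\,dy\ge\int\tau_hD_hu\,dy-C\eta .
\]
It remains to apply Lemma \ref{lem-signal} and to fix $\eta$ small.
\end{proof}

\section{The upper bound. Preliminary results}\label{sec-prelim}

Let $X$ be as in Theorem \ref{thm-upper}. Define integers $m\ge1$ and
$0\le e\le s$ by
\[
d=s+m(s+1)+e .
\]
Then $s+1$ divides $d$ exactly when $e=1$, and
\begin{equation}\label{eq-kappa}
\kappa^+=d-m-\tfrac12\min(e,2)\ge2 .
\end{equation}
Fix a power of two $\eps\le1/4$ and put $M=\log(1/\eps)$. In this section,
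\begin{equation}\label{eq-finite}
\begin{gathered}
u=\max_{x\in X_0}\ell_x,\qquad\ell_x(y)=\la x,y\ra-\varphi(x),\qquad u(0)=0,\\
X_0\subset X,\qquad\#X_0\le(3/\eps)^d,
\end{gathered}
\end{equation}
and $h\in[\eps,1/2]$ is a power of two. No constant depends on $u$.

\subsection{Cells adapted to a potential}
The \emph{slack} of $x\in X_0$ at $y$ is $p_x(y)=u(y)-\ell_x(y)\ge0$. Define a
norm on $\Rd$ by
\[
\|z\|_y=\max\Big\{\frac{|z|}{\sqrt h},\
\max_{x,x'\in X_0}\frac{|\la x-x',z\ra|}{h+p_x(y)+p_{x'}(y)}\Big\}.
\]
Let $x_0=x_0(y)$ be the first point with zero slack at $y$, for some fixed
ordering of $X_0$. Put
\[
W_y=\Big\{\frac{h\,(x-x_0)}{h+p_x(y)};\ x\in X_0\Big\},\qquad
K_y=\conv\big(W_y\cup-W_y\cup\{|\xi|\le\sqrt h\}\big).
\]
By the triangle inequality, $K_y/h$ is comparable to the dual unit ball:
\begin{equation}\label{eq-polar}
\max_{\xi\in K_y}\la\xi,z\ra\le h\|z\|_y\le2\max_{\xi\in K_y}\la\xi,z\ra .
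\end{equation}

These norms vary slowly. Indeed, let $\|z\|_y\le1/8$. Then
$(\ell_{x_0}-\ell_x)(y+z)$ differs from $p_x(y)$ by at most $(h+p_x(y))/8$.
Hence $0\le(u-\ell_{x_0})(y+z)\le h/8$, and
\[
|p_x(y+z)-p_x(y)|\le(h+p_x(y))/4 .
\]
So $\|\cdot\|_{y+z}$ and $\|\cdot\|_y$ agree within a factor $2$.

We may therefore use the partition of unity attached to a slowly varying family
of norms \cite[Lemma 1.4.9 and Theorem 1.4.10]{Hor83}. It provides cells
$B_l=\{y;\ \|y-y_l\|_{y_l}<1/8\}$ with bounded overlap, and smooth functions
$\vartheta_l\ge0$ supported in $B_l$, such that
\[
\sum_l\vartheta_l=1,\qquad
|\partial_z^q\vartheta_l|\lesssim\|z\|_{y_l}^q\quad(q\ge1).
\]
Here $\partial_z$ is the derivative along $z$, and the constants depend only on
$d$ and $q$. We keep the cells which meet $Q$. They lie in $2Q$. Each contains
a ball of radius $ch$, so there are $O(h^{-d})$ of them.

Next we smooth $u$ at scale $h$:
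\[
u^h=h\log\sum_{x\in X_0}e^{\ell_x/h},\qquad f_h=\frac{u^h-u^{2h}}h .
\]
We have $0\le u^h-u\le h\log\#X_0$, so $|f_h|\lesssim M$.

\begin{lemma}\label{lem-tail}
For every cell, every integer $q>d$ and every $\Lambda\ge1$,
\[
\int_{\Rd\setminus(\Lambda/h)K_{y_l}}|\widehat{\vartheta_lf_h}(\xi)|\,d\xi
\lesssim M^{q+1}\Lambda^{d-q}.
\]
\end{lemma}

\begin{proof}
Fix $y$, and give $x\in X_0$ a probability proportional to $e^{-p_x(y)/h}$. The
probability that $p_x(y)>t$ is at most $\#X_0\,e^{-t/h}$. Moreover
$|\la x-x_0,z\ra|\le(h+p_x(y))\|z\|_y$. So the moments of $\la x-x_0,z\ra$ of
order $n$, and hence its cumulants, are $O((hM\|z\|_y)^n)$.

The cumulant of order $n\ge1$ equals $h^{n-1}\partial_z^n(u^h-\ell_{x_0})(y)$.
The same argument applies to $u^{2h}$. Therefore
$|\partial^n_zf_h(y)|\lesssim M^n\|z\|_y^n$.

By John's theorem, a linear change of variables makes $\|\cdot\|_{y_l}$
comparable to the Euclidean norm. Such a change preserves the $L^1$ norm of a
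Fourier transform on corresponding sets. In the new variables, $\vartheta_lf_h$
has a support of bounded diameter and a $C^q$ norm $O(M^{q+1})$. Its Fourier
transform is thus $O(M^{q+1}|\xi|^{-q})$. We conclude with \eqref{eq-polar}.
\end{proof}

\subsection{The type of a cell}
Choose $w_1,\dots,w_d\in W_y$ one after the other, each as far as possible from
the span of the previous ones. Let $r_1^0\ge\dots\ge r_d^0$ be these distances,
and take $w_i=0$ if $r^0_i=0$. The \emph{type} of $y$ is $r=(r_1,\dots,r_d)$,
where $r_i$ is the least power of two with $r_i\ge\max(r^0_i,\sqrt h)$. There
are $O(M^d)$ types. The type of the cell $B_l$ is that of $y_l$.

In the Gram--Schmidt basis of the nonzero $w_i$, completed to an orthonormal
basis, the $i$-th coordinate of every $w\in W_y$ is at most $r_i^0$ in absolute
value. This has two consequences. First,
\begin{equation}\label{eq-Kvol}
|K_y|\asymp r_1\cdots r_d\lesssim\big|\conv W_y+\{|\xi|\le\sqrt h\}\big| .
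\end{equation}
For the lower bounds, use the simplex spanned by $0$, the $w_i$ with
$r_i^0\ge\sqrt h$, and $\sqrt h$ times the remaining basis vectors. Secondly,
solving a triangular system shows that for $w\in W_y$ and $1\le i\le d$,
\begin{equation}\label{eq-triang}
\Big|w-\sum_{n<i}c_nw_n\Big|\le r_i\quad\text{for some coefficients }
|c_n|\le2^d .
\end{equation}

The next lemma says that cells with a large spectrum occupy little space.

\begin{lemma}\label{lem-volume}
The cells of type $r$ have total volume $O\big(\prod_{i=1}^dh/r_i^2\big)$.
\end{lemma}

\begin{proof}
By slow variation and \eqref{eq-polar}, $|K_y|\asymp|K_{y_l}|$ on $B_l$. In view
of the bounded overlap and \eqref{eq-Kvol}, it suffices to prove
\begin{equation}\label{eq-int}
\int_{2Q}|K_y|^2\,dy\lesssim h^d .
\end{equation}
Let $U(y)=u(y)+|y|^2/2$, let $U^*$ be its convex conjugate, and put
\[
\Psi(y)=h\log\int_{\Rd}e^{(\la\xi,y\ra-U^*(\xi))/h}\,d\xi .
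\]
We have $(|\xi|-\sqrt d)_+^2\le2U^*(\xi)\le(|\xi|+\sqrt d)^2$. So $\Psi$ is
smooth, strictly convex, and bounded on $3Q$ uniformly in $h$ and $u$. Its
gradient is therefore injective and uniformly bounded on $2Q$, whence
\[
\int_{2Q}\det\nabla^2\Psi\,dy\lesssim1 .
\]

The matrix $h\nabla^2\Psi(y)$ is the covariance of the probability density
$Z_y^{-1}e^{-R_y/h}$, where
\[
R_y(\xi)=U(y)+U^*(\xi)-\la\xi,y\ra\ge0,\qquad Z_y=\int e^{-R_y/h}\,d\xi .
\]
A density bounded by $Z^{-1}$ has a covariance of determinant at least $cZ^2$.
To see this, reduce to the identity covariance and note that half of the mass
then lies in a ball of radius $\sqrt{2d}$. Thus
$Z_y^2\lesssim h^d\det\nabla^2\Psi(y)$.

Now let $w\in\conv W_y$ and $|\zeta|\le\sqrt h$. For all $z$,
\[
u(y+z)\ge u(y)+\la x_0+w,z\ra-h,\qquad
\frac{|y+z|^2}2\ge\frac{|y|^2}2+\la y+\zeta,z\ra-\frac h2 .
\]
The first inequality follows by taking convex combinations of the $\ell_x$,
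since $hp_x/(h+p_x)\le h$. Adding the two gives
$R_y(x_0+y+w+\zeta)\le3h/2$. By \eqref{eq-Kvol}, $|K_y|\lesssim Z_y$, and
\eqref{eq-int} follows.
\end{proof}

The dimension of $X$ enters in the following lemma, which says that all the
spectra of a given type fit into one small set.

\begin{lemma}\label{lem-spectra}
For each $h$ and $r$ there is a set $Z_r\subset\Rd$, independent of $u$, which
contains $K_y$ for every $y$ of type $r$ and satisfies
\[
|Z_r|\lesssim r_{m+1}^{\,e}\prod_{i=1}^mr_i^{s+1}.
\]
\end{lemma}

\begin{proof}
We use the following covering bound \cite[Chapter 5]{YC04}. In a semialgebraic
family of subsets of a fixed ball, every member of dimension at most $s$ has a
$\delta$-net with at most $C\delta^{-s}$ points, for $0<\delta\le1$. The
constant depends only on the family.

Write $\bar r=r_{m+1}$. We build a finite list of orthonormal systems
$(e_1,\dots,e_m)$. Choose $\bar x$ in a fixed $\bar r$-net of $X$. Suppose that
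$e_1,\dots,e_{i-1}$ have been chosen. Let $F_{i-1}$ be their span and $P$ the
orthogonal projection onto $F_{i-1}^\perp$. The sets
\[
\Big\{\frac{P(x-\bar x)}{|P(x-\bar x)|};\ x\in X,\ P(x-\bar x)\ne0\Big\}
\]
have dimension at most $s$ and form a semialgebraic family with parameters
$(P,\bar x)$. Choose $e_i$ in a fixed $(\bar r/r_i)$-net of this set. If the
set is empty, let $e_i$ be one fixed unit vector of $F_{i-1}^\perp$. The number
of systems obtained is
\[
O\Big(\bar r^{-s}\prod_{i=1}^m(r_i/\bar r)^s\Big).
\]

Let $y$ have type $r$. We claim that the choices can be made so that
$\dist(w_i,F_i)\lesssim\bar r$ for $1\le i\le m$. Take $|\bar x-x_0|\le\bar r$.
If the claim holds for the indices less than $i$, where $i\le m+1$, then
\eqref{eq-triang} gives
\begin{equation}\label{eq-flag}
\dist(w,F_{i-1})\lesssim r_i+\bar r\lesssim r_i\quad\text{for all }w\in W_y .
\end{equation}
For $i\le m$, write $w_i=a(x-x_0)$ with $a\in[0,1]$ and $x\in X$. The vector
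$aP(x-\bar x)$ is within $\bar r$ of $Pw_i$, so its length is $O(r_i)$. If it
is nonzero, choose $e_i$ within $\bar r/r_i$ of its direction. Otherwise any
choice will do. This proves the claim for the index $i$.

By \eqref{eq-flag} and $\bar r\ge\sqrt h$, the body $K_y$ lies in
\[
\{\xi;\ |\la\xi,e_i\ra|\le Cr_i\text{ for }i\le m,\ \
\dist(\xi,F_m)\le C\bar r\}.
\]
This set has volume $O(r_1\cdots r_m\,\bar r^{\,d-m})$. Let $Z_r$ be the union
of these sets over the list. The estimate follows from $d-m-s-ms=e$.
\end{proof}

\section{The upper bound. Main result}\label{sec-upper}

Fix $\delta>0$ and put $\Lambda=\eps^{-\delta}$. Constants may now depend on
$\delta$.

\begin{prop}\label{prop-dec}
There is a family of $O(M^{d+1})$ bounded Borel sets $\Omega_n\subset\Rd$,
depending only on $X$, $\eps$ and $\delta$, with the following property. For
every $u$ as in \eqref{eq-finite}, there are $F_n\in C_c^\infty(\Rd)$ such that
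$|u-\sum_nF_n|\lesssim\eps M$ on $Q$ and
\[
\int_{\Rd\setminus\Omega_n}|\widehat F_n|\lesssim\eps,\qquad
|\Omega_n|\,\|F_n\|_{L^2}^2\lesssim M^2\Lambda^d\eps^{2-\kappa^+}.
\]
\end{prop}

\begin{proof}
We have $|u-u^\eps|\lesssim\eps M$ and $u^\eps=u^1+\sum_hhf_h$, the sum being
over the powers of two in $[\eps,1/2]$. For each such $h$ and each type $r$,
take
\[
F=hf_h\sum_{B_l\text{ of type }r}\vartheta_l,\qquad\Omega=(\Lambda/h)Z_r .
\]
There are $O(\eps^{-d})$ cells, so Lemma \ref{lem-tail} with $q$ large gives
the first estimate.

For the second one, use Lemmas \ref{lem-volume} and \ref{lem-spectra}, and
discard the factors $h/r_i^2\le1$ with $i>m+1$:
\begin{align*}
|\Omega|\,\|F\|^2_{L^2}
&\lesssim M^2\Lambda^dh^{2-d}\;r_{m+1}^{\,e}\prod_{i\le m}r_i^{s+1}
\prod_{i\le m+1}\frac h{r_i^2}\\
&=M^2\Lambda^d\,h^{2-(d-m-1)}\;r_{m+1}^{\,e-2}\prod_{i\le m}r_i^{s-1}.
\end{align*}
Now $s\ge1$ and $\sqrt h\le r_i\lesssim1$. By \eqref{eq-kappa}, the right-hand
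side is $O(M^2\Lambda^dh^{2-\kappa^+})$, and
$h^{2-\kappa^+}\le\eps^{2-\kappa^+}$.

The last piece is $u^1$ times a fixed smooth cutoff, equal to $1$ on $Q$ and
supported in $2Q$. On $2Q$ the function $u^1$ is $O(M)$, and its derivatives
are cumulants of a bounded random vector. So both estimates hold with
$\Omega=\{|\xi|\le\Lambda\}$.
\end{proof}

We need the following theorem of Carl and Pajor \cite{CP88}.

\begin{lemma}\label{lem-CP}
Let $(\xi_y)_{y\in G}$ be a finite family in a Hilbert space, and let $N_0\ge1$
be an integer. There are $N_0$ linear forms on $\R^G$ such that every $\sigma$
in their common kernel satisfies
\[
\Big\|\sum_y\sigma_y\xi_y\Big\|\le C\,\sqrt{\frac{\log(1+\#G)}{N_0}}\
\max_y\|\xi_y\|\ \sum_y|\sigma_y| ,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Let $G=Q\cap\eps\mathbb Z^d$, and let $(\phi_y)_{y\in G}$ be the multilinear
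hat functions of this grid. They are nonnegative and their sum is $1$ on $Q$.
Put $N_0=\lceil\Lambda^d\eps^{-\kappa^+}\rceil$.

For each $n$, apply Lemma \ref{lem-CP} to the vectors $e^{-i\la\cdot,y\ra}$,
$y\in G$, of $L^2(\Omega_n)$, regarded as a real Hilbert space. To each linear
form $\sigma\mapsto\sum_ya_y\sigma_y$ so obtained, attach the function
$\sum_ya_y\phi_y$. Let $V$ be spanned by all these functions and by $|y|^2$.
Then
\begin{equation}\label{eq-dim}
\dim V\lesssim M^{d+1}\eps^{-\kappa^+-d\delta}.
\end{equation}

Suppose that $\nu,\nu'\in\PQ$ agree on $V$. Let $\sigma$ be the measure on $G$
with weights $\sigma_y=\int\phi_y\,d(\nu-\nu')$. It has zero mass and total
variation at most $2$, and
\[
\|\widehat\sigma\|_{L^2(\Omega_n)}\lesssim(M|\Omega_n|/N_0)^{1/2}
\quad\text{for all }n .
\]
Let $\tilde u$ be a potential of $\nu$, normalized by $\tilde u(0)=0$. Keep one
maximizer in \eqref{eq-pot} for each point of $G$. This gives a function $u$ of
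the form \eqref{eq-finite} which equals $\tilde u$ on $G$. As $\tilde u$ is
Lipschitz, Proposition \ref{prop-dec} yields
\[
\int\tilde u\,d(\nu-\nu')=\int u\,d\sigma+O(\eps)
=\sum_n\int F_n\,d\sigma+O(\eps M).
\]
By Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\Big|\int F_n\,d\sigma\Big|\lesssim\eps+\|F_n\|_{L^2}
\|\widehat\sigma\|_{L^2(\Omega_n)}\lesssim\eps M^{3/2}.
\]
With \eqref{eq-dual}, we get $T(\nu)-T(\nu')\lesssim\eps M^{d+3}$. The roles of
$\nu$ and $\nu'$ can be exchanged. Since $\delta>0$ is arbitrary and $E_N$ is
nonincreasing in $N$, this bound and \eqref{eq-dim} prove the theorem.
\end{proof}

\section{Application to the penalized problems}\label{sec-appl}

\begin{proof}[Proof of Theorem \ref{thm-pen}]
(a) Let $N=\lceil2\log_2\alpha\rceil$. Theorem \ref{thm-lower} provides
$\nu,\nu'\in\PQ$ which agree on $g_1,\dots,g_N$ and satisfy
$T(\nu')-T(\nu)\ge cN^{-1/\kappa}$. Then $\dg(\nu,\nu')\le\alpha^{-2}$.

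The functions $T^\alpha$ and $T^\alpha_k$ are finite, and they are
$\alpha$-Lipschitz for $\dg$. So their values at $\nu$ and $\nu'$ differ by at
most $1/\alpha$. At one of these two measures, the error is at least
$(cN^{-1/\kappa}-1/\alpha)/2$. This proves (a).

\smallskip\noindent
(b) Put $\delta_n=E_{2^n}(\mu)+2^{-n}$ for $n\ge0$. There is a list
$\mathcal G_n$ of $2^n$ continuous functions on $Q$ such that
$|T(\nu)-T(\nu')|\le\delta_n$ whenever $\nu,\nu'\in\PQ$ agree on
$\mathcal G_n$. The set $\PQ$ is compact and $T$ is continuous on it. So, after
multiplying the functions by a large constant, we have for $\nu,\nu'\in\PQ$
\begin{equation}\label{eq-robust}
\max_{f\in\mathcal G_n}\Big|\int f\,d(\nu-\nu')\Big|<1
\quad\Longrightarrow\quad|T(\nu)-T(\nu')|\le2\delta_n .
\end{equation}

Let $P_Q$ be the nearest point projection of $\Rd$ onto $Q$. At the odd indices
of $g$, list the functions $f\circ P_Q$ for $f$ in $\mathcal G_0$, then in
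$\mathcal G_1$, and so on. At the even indices, put any admissible sequence.
Then $g$ is admissible, and the functions coming from $\mathcal G_n$ have
indices at most $2^{n+2}$.

For large $\alpha$, let $n$ be the largest integer with
$\alpha\,2^{-2^{n+2}}>2d$. Then $2^n\asymp\log\alpha$. Let $\nu\in\PQ$. Since
$T^\alpha(\nu)\le T(\nu)\le2d$, the infimum which defines $T^\alpha(\nu)$ may
be restricted to the measures $\nu'$ with $\alpha\,\dg(\nu',\nu)\le2d$.

Let $\nu''$ be the image of such a measure by $P_Q$. By the choice of $n$, the
pair $(\nu,\nu'')$ satisfies the hypothesis of \eqref{eq-robust}. The
projection does not increase the distance to any point of $Q$, so
\[
T(\nu')\ge T(\nu'')\ge T(\nu)-2\delta_n .
\]
Therefore $0\le T(\nu)-T^\alpha(\nu)\le2\delta_n$, and Theorem \ref{thm-upper}
completes the proof.
\end{proof}

\end{document}
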